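# The Curse of Memory in Off-policy Evaluation in POMDPs Is Information-theoretic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially observable Markov decision processes (POMDPs), *belief* and *outcome* coverage make off-policy evaluation (OPE) of memoryless policies tractable, however large the latent state space is. The model-free guarantees degrade exponentially once the target policy has memory, which is known as the *curse of memory*. Zhang and Jiang (2025) avoided the curse with a model-based algorithm and a stronger revealing assumption. We show that without this stronger assumption the curse affects every algorithm. For any $\eta>0$, evaluating a fully known policy with $K\le 2^H$ memory states over horizon $H$ can require $\Omega(K^{1-\eta}/(H\epsilon^2))$ trajectories, which is exponential in the number of memory bits. This holds with two candidate models, uniformly random logging, and constant belief coverage, outcome coverage and observability. Conversely, maximum likelihood needs a number of trajectories only linear in $K$, for any number of latent states, so the exponent is sharp. The same price applies to offline policy learning.

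## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a target policy $\pi_e$ from trajectories logged by a behavior policy $\pi_b$. In Markov decision processes (MDPs), a bounded state-action density ratio and suitable function approximation give guarantees that do not depend on the number of states (Chen and Jiang, 2019). This independence is what makes the theory apply to large environments.

Uehara et al. (2023) and Zhang and Jiang (2024) developed a counterpart for POMDPs. It rests on two conditions. *Belief coverage* says that logged histories can be reweighted to reproduce the target's beliefs about the latent state. *Outcome coverage* says that the target's value can be read from logged futures. Both can hold with small constants in arbitrarily large latent spaces. The resulting polynomial guarantees, however, are for memoryless targets.

Zhang and Jiang (2025) studied history-dependent targets. They proved that model-free algorithms need exponentially many samples, while maximum likelihood estimation (MLE) pays nothing for memory. This suggests that the curse of memory is a defect of model-free methods, but neither result decides the matter. The lower bound relies on hiding $\pi_e$ from the algorithm outside the data. The upper bound replaces outcome coverage by a bounded linear decoder of the entire latent state. The basic comparison has remained open:

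> *Under the coverage that suffices for memoryless policies, how much more data does a policy with memory require?*

We determine the price. It is essentially the number of memory states.

- **Hardness for all algorithms.** We construct two POMDPs in which uniform logging provides belief and outcome coverage for *every* history-dependent policy. Still, one known policy with $K$ memory states needs $\Omega(K^{1-\eta}/(H\epsilon^2))$ trajectories (Theorem 2). Both models are $\gamma$-observable from two consecutive steps, with constant $\gamma$.
- **A matching guarantee.** We extend outcome coverage to history-dependent targets and show that the sample complexity of MLE is at most linear in $K$ (Theorem 5). No revealing assumption and no bound on the number of latent states is needed.
- **Policy learning.** Competing with the best $K$-state policy takes between $K^{1-\eta}\log|\mathcal M|/\epsilon^2$ and $K\log|\mathcal M|/\epsilon^2$ trajectories for a model class $\mathcal M$, up to factors polynomial in $H$ (Theorem 6).

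**Table 1.** The factor in the sample complexity beyond a polynomial in $H$, $\log|\mathcal M|$, $1/\epsilon$ and the coverage or revealing constants. All columns assume memoryless logging and belief coverage. $S$ is the number of latent states per step. The window row is for uniform logging over two actions.

| Target policy | Bounded linear decoder (Zhang and Jiang, 2025) | Outcome coverage: upper bound (Theorem 5) | Outcome coverage and observability: lower bound (Theorem 2) |
|---|---|---|---|
| Memoryless | $1$ | $1$ | – |
| $K\le 2^H$ memory states | $1$ | $K$ | $K^{1-\eta}$ |
| Window of length $L$ | $1$ | $4^L$ | $2^L$ |
| Unrestricted | $1$ | $S$ | $S^{\Omega(1)}$ |

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and $x_T$ for the restriction of a vector $x$ to an index set $T$. For a matrix, $\|\cdot\|_1$ is the induced norm.

**POMDP Setup.** A POMDP has horizon $H$, latent spaces $\mathcal S_h$ of size at most $S$, observation spaces $\mathcal O_h$ and an action set $\mathcal A$, all finite. An episode starts at $s_1\sim d_1$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, receives a known reward $R(o_h)\in[0,1]$, and chooses $a_h$. Then $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The return of $\pi$ in model $M$ is $J_M(\pi)=\mathbb E_\pi\sum_hR(o_h)$. We omit the subscript for the true model $M^\star$.

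**History and Belief State.** The history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. The belief $b(\tau_{h-1})\in\mathbb R^{\mathcal S_h}$ is the law of $s_h$ given $\tau_{h-1}$. It does not depend on the policy.

**Policies and Memory.** A history-dependent policy draws $a_h$ given $(\tau_{h-1},o_h)$. It has *$K$ memory states* if it can be written as
$$a_h\sim\pi(\cdot\mid m_h,o_h),\qquad m_{h+1}=u_h(m_h,o_h,a_h),$$
where $m_1$ is fixed and each $m_h$ takes at most $K$ values. Memoryless policies have $K=1$. A policy has a *window of length $L$* if $m_h$ can be taken to be the last $L$ observation-action pairs. Every policy has both properties for some $K$ and $L$.

**The Outcome Matrix.** The future at step $h$ is $f_h=(o_h,a_h,\dots,a_{H-1},o_H)$. The outcome matrix $U_h$ has entries $[U_h]_{f,s}=\mathbb P^{\pi_b}(f_h=f\mid s_h=s)$.

**Off-policy Evaluation.** The learner receives $n$ independent trajectories of $\pi_b$ in $M^\star$ and a complete description of $\pi_e$. We assume the following throughout.

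**Assumption 1 (Logging).** $\pi_b$ is known and memoryless, and $\pi_b(a\mid o)\ge1/C_{\mathcal A}$ for all $o,a$.

**Assumption 2 (Realizability).** The learner has a finite class $\mathcal M\ni M^\star$ of POMDPs with common spaces, horizon and reward function.

**Learning Goal.** We seek sample complexity bounds that depend on neither the number of observations nor the number of latent states.

## 3 Information-theoretic Hardness of Evaluating Policies with Memory

Section 3.1 states the coverage conditions in a form that allows memory. Section 3.2 proves the lower bound.

### 3.1 Key Assumptions and Existing Results

**Assumption 3 (Belief Coverage).** For all $h\in[H-1]$ and $v\in\mathbb R^{\mathcal S_h}$,
$$\mathbb E_{\pi_e}|\langle b(\tau_{h-1}),v\rangle|\le C_{\rm bel}\,\mathbb E_{\pi_b}|\langle b(\tau_{h-1}),v\rangle| .$$

Apply the Hahn–Banach theorem to the subspace $\{\langle b(\cdot),v\rangle\}$ of $L_1(\mathbb P^{\pi_b})$. It shows that Assumption 3 is equivalent to the following: for every function $\xi$ of the history with $|\xi|\le1$, there is a weight function $w$ with
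$$|w|\le C_{\rm bel},\qquad \mathbb E_{\pi_b}[w(\tau_{h-1})\,b(\tau_{h-1})]=\mathbb E_{\pi_e}[\xi(\tau_{h-1})\,b(\tau_{h-1})].\tag{1}$$
The case $\xi\equiv1$ gives the bounded effective history weights of Zhang and Jiang (2024). General $\xi$ also covers the beliefs on every event that a policy might remember.

We have $C_{\rm bel}=1$ when $\pi_e=\pi_b$. In an MDP, $C_{\rm bel}$ is at most the state-action density ratio. Taking $v$ to be a coordinate vector shows that $C_{\rm bel}$ bounds the latent-state density ratio.

Let $V_{h,\tau}(s)$ be the expected reward from step $h$ onward when $s_h=s$ and $\pi_e$ acts as if its history were $\tau$.

**Assumption 4 (Outcome Coverage).** For some $C_{\rm out}\ge1$ and all $h\in[H-1]$ and $\tau$, there is a function $g$ of $f_h$ with $U_h^\top g=V_{h,\tau}$ and $\|g\|_\infty\le HC_{\rm out}$.

For memoryless $\pi_e$, this says that a bounded future-dependent value function exists (Uehara et al., 2023; Zhang and Jiang, 2024). It holds with $C_{\rm out}=1$ in MDPs and when $\pi_e=\pi_b$. Our hard instances satisfy a stronger condition, the multi-step form of observability (Even-Dar et al., 2007; Golowich et al., 2022).

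**Assumption 5 (Observability).** $\|U_hx\|_1\ge\gamma\|x\|_1$ for all $h\in[H-1]$ and $x\in\mathbb R^{\mathcal S_h}$.

Under Assumption 5, the functional $U_hx\mapsto\langle V_{h,\tau},x\rangle$ has norm at most $H/\gamma$. Extending it by Hahn–Banach gives Assumption 4 for *every* target, with $C_{\rm out}=1/\gamma$.

For comparison, we restate the existing guarantee. Let $Z_h=\mathrm{diag}(U_h\mathbf 1)$ and $\Sigma_{\mathcal F,h}=U_h^\top Z_h^{-1}U_h$.

**Theorem 1 (Corollary of Theorem 5 of Zhang and Jiang, 2025).** *Suppose Assumption 3 holds and $\|\Sigma_{\mathcal F,h}^{-1}\|_1\le C_{\mathcal F}$ for all $h\in[H-1]$. With probability at least $1-\delta$, MLE over the models satisfying this bound estimates $J(\pi_e)$ with error*
$$O\Big(H^2C_{\mathcal F}^2C_{\mathcal A}C_{\rm bel}\sqrt{\log(|\mathcal M|/\delta)/n}\Big).$$

Their bound is stated with a coefficient $C_{\mathrm{eff},m}$. That coefficient compares action-weighted sums of terms $|\langle b,v\rangle|$ under the two policies, so it is at most $C_{\mathcal A}C_{\rm bel}$.

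**Observability vs. Linear Decoding.** The condition in Theorem 1 supplies a left inverse $\Sigma_{\mathcal F,h}^{-1}U_h^\top Z_h^{-1}$ of $U_h$ with norm at most $C_{\mathcal F}$. It therefore implies observability with $\gamma=1/C_{\mathcal F}$. Observability lets us decode each bounded function of the state separately. A left inverse decodes all of them through one linear map. The next result shows that this difference decides whether memory is free.

### 3.2 Hardness Results for All Algorithms

**Theorem 2 (The curse of memory).** *For every $\eta\in(0,1)$ there are constants $\gamma>0$, $C$ and $K_0$ with the following property. Let $H\ge4$, let $K\ge K_0$ be a power of two, and let $0<\epsilon\le1/16$. There are POMDPs $M_+,M_-$, with two actions and at most $CK^3$ states and observations per step, and a deterministic target $\pi_e$ with $K$ memory states, such that for uniformly random $\pi_b$:*

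1. *Both models are $\gamma$-observable, even from $(o_h,a_h,o_{h+1})$ alone.*
2. *In both models, belief coverage holds with $C_{\rm bel}=C$ for $\pi_e$, and with $C_{\rm bel}=CH$ for every history-dependent policy.*
3. *Every estimator of $J(\pi_e)$ has error greater than $\epsilon$ with probability at least $1/4$ in one of the two models, whenever*
$$n\le n^\star:=\frac1{1536\,\epsilon^2}\min\Big\{\frac{K^{1-\eta}}H,\;2^H\Big\}.$$

Take $K=2^H$ and $\eta=1/2$. States, observations and memory then occupy $O(H)$ bits, all coverage constants for $\pi_e$ are absolute, and $|\mathcal M|=2$. Yet $\Omega(2^{H/2}/H)$ trajectories are necessary. On the same two models, Theorem 5 below evaluates every memoryless policy with $\mathrm{poly}(H,1/\epsilon)$ trajectories.

The target also has a window of length $L=H-2$. Taking $K\ge(H2^H)^2$ gives a lower bound of $\Omega(2^L/\epsilon^2)$.

**Idea of the construction.** The environment stores a message on one of two tracks. Both tracks use the same noisy channel. One applies the noise when the message is read, and the other applies it when the message is written. The unknown sign $\theta$ says which track is which, and reading alone cannot detect this timing.

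A final quiz pays only if the stored message is still free of noise. The writes that usually precede a logged quiz treat the tracks symmetrically on quizzed messages, so these quizzes also hide $\theta$. The initial write is antisymmetric, and the target preserves it until the quiz.

The difficulty is to make the logged writes *cover* the antisymmetric one without exposing $\theta$. We encode the antisymmetry in a Hadamard pattern, so that any single linear test detects it only through an $\ell_2$ norm. The channel is built from the following matrix, which lets nearly uninformative writes control that norm.

**Lemma 3.** *For every $\eta\in(0,1)$ there are integers $r,D,K_0\ge 2$ and constants $c_1\in(0,1]$, $C_1$ such that the following holds for every power of two $K\ge K_0$. There is a matrix $G\in\{0,\pm1\}^{\mathcal E\times\mathcal V}$, with $|\mathcal E|=DK$, $\mathcal V=\mathcal V_0\sqcup\mathcal V_1$, $\mathcal V_0=[K]$ and $|\mathcal V_1|=(r-1)K$, such that:*

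*(a) each column has $D$ nonzero entries, and each row has one in $\mathcal V_0$ and $r-1$ in $\mathcal V_1$;*

*(b) $\|Gx\|_1\ge c_1D\|x\|_1$ for all $x\in\mathbb R^{\mathcal V}$;*

*(c) $\|z\|_2\le C_1\big(\|(G^\top z)_{\mathcal V_1}\|_1+K^{-(1-\eta)/2}\|z\|_1\big)$ for all $z\in\mathbb R^{\mathcal E}$.*

The lemma is proved in Appendix A.

**Proof of Theorem 2.** Set
$$\lambda=8\epsilon\le\tfrac12,\qquad \kappa=\lambda K^{-(1-\eta)/2}.$$
Let $\chi\in\{\pm1\}^{K\times K}$ be a Hadamard matrix. We define $M_\theta$ for $\theta\in\{\pm1\}$.

**Step 1: the register.** *Messages* are elements of $\mathcal X=\mathcal V\times\{\pm1\}$. *Signals* are elements of $\mathcal Y=\mathcal V\sqcup(\mathcal E\times\{\pm1\})$. On input $(v,\sigma)$, the channel $\mathsf N$ outputs $v$ with probability $1/2$. Otherwise it picks a uniform row $e$ with $G_{ev}\ne0$ and outputs $(e,\sigma G_{ev})$.

A hidden register holds an element of $\mathcal X\sqcup\mathcal Y$ and supports two operations.

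- *Writing* a message $x$ to track $c\in\{\pm1\}$ stores $x$ itself if $c=\theta$. It stores a sample of $\mathsf N(x)$ if $c=-\theta$.
- *Reading* a stored message $x$ returns $(\theta,y)$ with $y\sim\mathsf N(x)$. Reading a stored signal $y$ returns $(-\theta,y)$.

In both models, writing $x$ to track $c$ and then reading returns $(c,y)$ with $y\sim\mathsf N(x)$.

Each write uses fresh randomness and displays a *label*. The *initial write* draws $i,j\in[K]$ and $c\in\{\pm1\}$ uniformly and independently. It draws a sign $\sigma$ with mean $\lambda c\chi_{ij}$, writes $(i,\sigma)$ to track $c$, and displays $j$.

A *routine write* is one of three kinds, each with probability $1/3$. The kind is part of the label.

- *Data.* Display a uniform $(i,\sigma)\in\mathcal V_0\times\{\pm1\}$ and write it to a uniform, undisplayed track.
- *Auxiliary.* Display a uniform $(c,v,\sigma)\in\{\pm1\}\times\mathcal V_1\times\{\pm1\}$ and write $(v,\sigma)$ to track $c$.
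- *Tilted.* Display a uniform $(c,e,\sigma)\in\{\pm1\}\times\mathcal E\times\{\pm1\}$. Let $v(e)\in\mathcal V_1$ be a fixed column with $G_{e,v(e)}\ne0$. Write $v(e)$ with an independent uniform sign to track $c$. If the register now holds one of the two signals $(e,\pm1)$, redraw that sign with mean $\kappa\sigma$.

**Step 2: the POMDP.** The actions are $+1$ and $-1$. At steps $h\le H-2$ we call them *wait* and *reset*, and the latent state is the pair (register content, $o_h$).

- The episode starts with the initial write, and $o_1=j$.
- At a step $h\le H-3$, waiting preserves the register and produces a blank observation. Resetting reads the register and then performs a routine write. In that case $o_{h+1}$ consists of the reading and the new label.
- At step $H-2$, resetting reads the register, and $s_{H-1}=o_{H-1}$ is the reading.
- At step $H-2$, waiting starts the *quiz*. If the register holds a message $(i,\sigma)$ with $i\in\mathcal V_0$, then $s_{H-1}=(i,\sigma)$ and $o_{H-1}=i$. Otherwise $s_{H-1}=o_{H-1}=\bot$.
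- Finally, $s_H=o_H=1$ if $s_{H-1}$ is a quiz state $(i,\sigma)$ and $a_{H-1}=\sigma$. Otherwise $s_H=o_H=0$.

Each blank observation and the final observation $o_H=1$ earn reward $1$. All other rewards are $0$. There are $O(K)$ register contents and $O(K^2)$ observations, hence $O(K^3)$ states.

The target remembers $j$, waits through step $H-2$, and answers $\chi_{ij}$ on seeing $i$. It has $K$ memory states. The quiz displays $i$ exactly when $c=\theta$, so
$$J_{M_\theta}(\pi_e)=H-3+\frac{1+\theta\lambda}4.\tag{2}$$

**Step 3: observability.** For $x\in\mathbb R^{\mathcal X}$, put $x^\pm(v)=x(v,1)\pm x(v,-1)$. Viewing $\mathsf N$ as a stochastic matrix, we have
$$(\mathsf Nx)(v)=\frac{x^+(v)}2,\qquad(\mathsf Nx)(e,1)-(\mathsf Nx)(e,-1)=\frac{(Gx^-)_e}{2D}.$$
Lemma 3(b) gives
$$\|\mathsf Nx\|_1\ge\tfrac12\|x^+\|_1+\tfrac{c_1}2\|x^-\|_1\ge\tfrac{c_1}2\|x\|_1 .$$
Messages and signals are read with different track signs, and signals are read exactly. So reading shrinks the $\ell_1$ norm of any vector on $\mathcal X\sqcup\mathcal Y$ to no less than a $c_1/2$ fraction.

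At a step $h\le H-2$, the other component of the state is observed, and $\pi_b$ reads with probability $1/2$. At step $H-1$, the triple $(o_{H-1},a_{H-1},o_H)$ determines the state. This proves the first claim with $\gamma=c_1/4$.

**Step 4: belief coverage.** Fix $\theta$, and let $\beta_\ell$ be the law of the register after a write with label $\ell$. For $\phi:\mathcal X\sqcup\mathcal Y\to\mathbb R$, define
$$N_0(\phi)=\mathbb E_j|\langle\beta_j,\phi\rangle|,\qquad N_1(\phi)=\mathbb E_\ell|\langle\beta_\ell,\phi\rangle|,$$
where $j$ is an initial label and $\ell$ is a routine label.

**Lemma 4.** *$N_0(\phi)\le C_2N_1(\phi)$ for all $\phi$, where $C_2=6+6C_1D(r+D)$.*

*Proof.* Abbreviate $N_1=N_1(\phi)$, and put
$$p_v=\frac{\phi(v,1)-\phi(v,-1)}2,\qquad z_e=\frac{\phi(e,1)-\phi(e,-1)}2,\qquad\bar p=\frac{G^\top z}{2D}.$$
After $(v,\sigma)$ is written, the expectation of $\phi$ is a term independent of $\sigma$, plus $\sigma p_v$ on track $\theta$ or $\sigma\bar p_v$ on track $-\theta$. After a tilted write to track $-\theta$, it is a term independent of the displayed $\sigma$, plus $\sigma\kappa z_e/(2D)$.

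Pair the labels that differ only in $\sigma$, and use $\frac12(|a+a'|+|a-a'|)\ge|a'|$. The data writes, the auxiliary writes to track $-\theta$, and the tilted writes to track $-\theta$ give, respectively,
$$\|(p+\bar p)_{\mathcal V_0}\|_1\le6KN_1,\qquad\|(G^\top z)_{\mathcal V_1}\|_1\le12DrKN_1,\qquad\kappa\|z\|_1\le12D^2KN_1.\tag{3}$$

Let $\bar\beta$ be the average of $\beta_\ell$ over data labels. Then $|\langle\bar\beta,\phi\rangle|\le3N_1$, and
$$\langle\beta_j,\phi\rangle=\langle\bar\beta,\phi\rangle+\frac{\theta\lambda}{2K}\sum_{i\in\mathcal V_0}\chi_{ij}(p_i-\bar p_i).$$
Since $\mathbb E_j(\sum_i\chi_{ij}x_i)^2=\|x\|_2^2$ for every $x$,
$$N_0(\phi)\le3N_1+\frac\lambda{2K}\|(p-\bar p)_{\mathcal V_0}\|_2\le3N_1+\frac\lambda{2K}\Big(\|(p+\bar p)_{\mathcal V_0}\|_1+2\|\bar p_{\mathcal V_0}\|_2\Big).$$
The columns in $\mathcal V_0$ have disjoint supports of size $D$, so $2\|\bar p_{\mathcal V_0}\|_2\le\|z\|_2$. By Lemma 3(c), the definition of $\kappa$, and (3),
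$$\lambda\|z\|_2\le C_1\big(\|(G^\top z)_{\mathcal V_1}\|_1+\kappa\|z\|_1\big)\le12C_1D(r+D)KN_1 .$$
Together with the first inequality in (3), this proves the lemma. ∎

For $h\le H-2$, let $\beta^h$ be the law of the register at step $h$ given $(\tau_{h-1},o_h)$. It equals $\beta_\ell$ for the most recent label $\ell$, because writes use fresh randomness and waiting reveals nothing.

The law of $s_{h+1}$ depends only on the register and $a_h$. So for each $v\in\mathbb R^{\mathcal S_{h+1}}$ there are functions $\phi_a$ with $\langle b(\tau_h),v\rangle=\langle\beta^h,\phi_{a_h}\rangle$. Every policy $\pi$ therefore satisfies
$$\mathbb E_\pi|\langle b(\tau_h),v\rangle|\le\sum_a\mathbb E_\pi|\langle\beta^h,\phi_a\rangle|,$$
and for $\pi_b$ the left side is exactly half the right side.

It remains to compare $\mathbb E_\pi|\langle\beta^h,\phi\rangle|$ across policies. For $h=1$ it does not depend on $\pi$. For $h\ge2$:

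- Under $\pi_b$ it is at least $N_1(\phi)/2$, since the previous action is a reset with probability $1/2$.
- Under $\pi_e$ it equals $N_0(\phi)$.
- Under any policy it is at most $N_0(\phi)+HN_1(\phi)$, by bounding the term of the latest write by the sum over all writes.

Lemma 4 now gives $C_{\rm bel}\le4C_2$ for $\pi_e$, and $C_{\rm bel}\le4(C_2+H)$ for every policy. The empty history is trivially covered. This proves the second claim.

**Step 5: indistinguishability.** Let $P_\theta$ be the law of one logged trajectory. Reveal the quiz sign to the learner, which can only increase the KL divergence. Condition on the actions, which are independent of the environment's randomness. The trajectory is then determined by at most $H$ independent blocks. Each block consists of the label of a write and the result of the next read or quiz.

For two random signs with means $a,a'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac43(a-a')^2$. The blocks fall into four cases.

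- *An initial, data or auxiliary write, followed by a read.* The law does not depend on $\theta$, by Step 1.
- *A routine write, followed by the quiz.* A data write yields its displayed message with probability $1/2$ and $\bot$ otherwise. The other two kinds yield $\bot$. The law does not depend on $\theta$.
- *A tilted write, followed by a read.* The models differ only in the conditional mean of one sign, which is $0$ in one model and $\pm\kappa$ in the other. The divergence is at most $\frac43\kappa^2$.
- *The initial write, followed by the quiz.* With probability $1/2$ a sign with conditional mean $\theta\lambda\chi_{ij}$ appears, and nothing else depends on $\theta$. The divergence is at most $\frac83\lambda^2$. This case occurs with probability $2^{-(H-2)}$.

Hence
$$\mathrm{KL}(P_+\|P_-)\le\tfrac43H\kappa^2+\tfrac{32}3\lambda^22^{-H}\le\frac{12\lambda^2}{\min\{K^{1-\eta}/H,\,2^H\}}=\frac1{2n^\star}.\tag{4}$$
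For $n\le n^\star$, Pinsker's inequality bounds the total variation distance between the two datasets by $1/2$. By (2) the two returns differ by $4\epsilon$, so no estimate is $\epsilon$-accurate for both. The two failure probabilities therefore sum to at least $1/2$. ∎

## 4 Matching Positive Results for a Model-based Algorithm

We use the algorithm of Zhang and Jiang (2025) with a weaker filter.

- **Pre-filtering:** Let $\mathcal M'$ consist of the models in $\mathcal M$ that satisfy Assumption 4 for $\pi_e$ with a given constant $C_{\rm out}$.
- **MLE:** Let $\widehat M$ maximize the likelihood of the data over $\mathcal M'$.
- **Prediction:** Return $J_{\widehat M}(\pi_e)$.

**Theorem 5.** *Suppose $M^\star$ satisfies Assumptions 3 and 4, and $\pi_e$ has $K$ memory states and a window of length $L$. With probability at least $1-\delta$,*
$$|J(\pi_e)-J_{\widehat M}(\pi_e)|\le9H^2C_{\mathcal A}C_{\rm out}C_{\rm bel}\,\Gamma\sqrt{\frac{\log(|\mathcal M|/\delta)}n},\qquad\Gamma=\min\{\sqrt K,\sqrt S,C_{\mathcal A}^L\}.$$

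The proof is in Appendix B. Each memory state has its own Bellman residual, while belief coverage transfers only one linear test at a time. Averaging over random signs transfers all $K$ tests together at a cost of $\sqrt K$.

At fixed coverage constants, Theorem 5 needs $O(KH^4\log(|\mathcal M|/\delta)/\epsilon^2)$ trajectories. Theorem 2 rules out replacing $K$ by $K^\alpha$ for any $\alpha<1$, even with a larger polynomial in $H$ and arbitrary dependence on the coverage constants. The $\sqrt S$ term shows that a large latent space is necessary for the hardness. Analyses that allow polynomial dependence on $S$ cannot detect it.

## 5 Offline Policy Learning

The target in Theorem 2 is optimal in $M_+$, so the hardness extends to choosing a policy. Here we also obtain the sharp dependence on $\log|\mathcal M|$. Let $\Pi_K$ be the set of policies with $K$ memory states, and define $\mathrm{Reg}(\pi)=\max_{\pi'\in\Pi_K}J(\pi')-J(\pi)$.

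**Theorem 6.** *(i) Suppose $M^\star$ is $\gamma$-observable and satisfies Assumption 3 for every policy in $\Pi_K$. Let $\widehat M$ be the MLE among the $\gamma$-observable models, and let $\hat\pi$ maximize $J_{\widehat M}$ over $\Pi_K$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\pi)\le\frac{18H^2C_{\mathcal A}C_{\rm bel}}\gamma\sqrt{\frac{K\log(|\mathcal M|/\delta)}n}.$$

*(ii) Take the parameters of Theorem 2 and any integer $k\ge1$. There is a class of $2^k$ models, each satisfying the first two claims of that theorem, with the following property. If $n\le kn^\star$, every algorithm has $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\epsilon$ in some model, even if $\hat\pi$ may have unlimited memory.*

**Proof.** (i) Both $M^\star$ and $\widehat M$ satisfy Assumption 4 for all policies, with $C_{\rm out}=1/\gamma$. The only probabilistic step in Appendix B is the event (7), which does not involve the target. So the bound of Theorem 5 holds simultaneously over $\Pi_K$, and the regret is at most twice that bound.

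(ii) First consider $M_\theta$ and an arbitrary policy. Condition on $j$ and on the policy's internal randomness. These determine whether it resets by step $H-2$, since it sees only blanks between $o_1$ and its first reset.

A policy that resets loses either a blank or the quiz, and earns at most $H-3$. Otherwise it answers some $a(i)$, and its expected return is
$$H-3+\tfrac14\mathbb E_i[1+\theta\lambda\chi_{ij}a(i)].$$
Thus waiting and answering $\theta\chi_{ij}$ is optimal, and this policy lies in $\Pi_K$. Moreover, every policy has return at most $H-3+\frac14$ on average over $\theta$. Its regrets in $M_+$ and $M_-$ are therefore nonnegative and sum to at least $\lambda/2$.

Now index models by $\boldsymbol\theta\in\{\pm1\}^k$. An episode draws a uniform context $t\in[k]$, includes it in every state and observation, and runs $M_{\theta_t}$. Observability and belief coverage hold within each context, and hence overall. The optimal policy still lies in $\Pi_K$, and regret is the average of the per-context regrets.

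By (4), flipping $\theta_t$ changes the dataset by KL divergence at most $n/(2kn^\star)\le1/2$, hence by total variation at most $1/2$. For each such pair of models, the expected regrets in context $t$ sum to at least $\lambda/4$. Averaging over $t$ and $\boldsymbol\theta$ gives expected regret at least $\lambda/8=\epsilon$. ∎

## 6 Related Works

**OPE in POMDPs.** Our upper bound uses the Bellman residual identity of Uehara et al. (2023) and Zhang and Jiang (2024), together with the filtered MLE of Zhang and Jiang (2025). Luo et al. (2026) also analyze MLE through observable value representations, for memoryless targets under uniform belief coverage. Zhu and Lu (2026) mitigate the curse of memory for policies that forget quickly. Theorem 2 shows that some assumption beyond coverage is needed for results of that kind.

**Lower Bounds.** Zhang and Jiang (2025) prove hardness for model-free algorithms, and for MLE with a mismatched state space. Jajoo (2026) and Luo et al. (2026) settle their open case of history-dependent *logging* with exponential lower bounds for all estimators. Like ours, their constructions use resets that erase the evidence the target preserves. Their hardness comes from the logger's memory, and in Luo et al. (2026) the target is memoryless. Our logger is uniform, and the hardness comes from the target's memory. Revealing conditions are also studied in online learning (Liu et al., 2022; Chen et al., 2023), where these works allow polynomial dependence on $S$.

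**Expanders and the Geometry of $\ell_1$.** Bourgain (1981) showed that a well-conditioned copy of $\ell_1^d$ in $L_1$ need not admit a uniformly bounded projection. This is the geometric distinction between observability and linear decoding. The proof of Lemma 3 combines the collision argument of Berinde et al. (2008), scale-by-scale spreading in the manner of Guruswami et al. (2010), and the standard split into sparse and spread vectors from random matrix theory. The plan of making two models nearly agree on every past-future combination but one was suggested by Valiant's (2005) counterexample for tensor codes.

## 7 Conclusion

Under belief and outcome coverage, the statistical price of memory is linear in the number of memory states, up to an arbitrarily small loss in the exponent and factors polynomial in the horizon. It applies to every algorithm, for both evaluation and learning. A bounded linear decoder removes this price, while two-step observability does not.

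Our construction erases the register whenever it is read. We leave open whether *single-step* observability permits a bound that is polynomial in $1/\gamma$ and independent of both $K$ and $S$.

## References

- R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- J. Bourgain. A counterexample to a complementation problem. *Compositio Mathematica*, 43, 1981.
- F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- E. Even-Dar, S. Kakade, and Y. Mansour. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.
- N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.
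- V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 30, 2010.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- M. I. Kadec and M. G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10, 1971.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
- M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.
- P. Valiant. The tensor product of two codes is not necessarily robustly testable. *RANDOM*, 2005.
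- Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*, 2024.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025. arXiv:2503.01134.
- Y. Zhu and Y. Lu. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191, 2026.

## Appendix A. Proof of Lemma 3

For an integer $r\ge7$, put
$$D=\lceil1600r\ln(1+9600r)\rceil,\qquad q=Dr,\qquad\rho=\frac2{r-3},\qquad\delta_0=\frac1{120D2^r},\qquad K_0=\frac1{\delta_0}.$$
As $r\to\infty$, $\ln(1/\rho)/\ln q\to1/2$. Fix $r$ large enough that $\rho\le q^{-(1-\eta)/2}$.

### A.1 The Support Graph

Split the rows into $D$ blocks and the columns into $r$ blocks, each of size $K$. Let $\mathcal V_0$ be the first column block. Join each row block to each column block by an independent uniform perfect matching. The edges will be the nonzero entries of $G$, so (a) holds.

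For a set $T$ on one side of the graph, define its *excess* as the number of edges at $T$ minus the number of neighbors of $T$. We claim that with positive probability both of the following hold.

- **(E1)** Every set of $t\le K/64$ columns has excess at most $Dt/4$.
- **(E2)** In the graph restricted to $\mathcal V_1$, every set of $t\le\delta_0K$ rows has excess at most $2t$.

Fix a set of size $t\le K/2$ and expose its edges one at a time. Each new endpoint is uniform among at least $K-t$ vertices of its block. At most $t$ vertices of that block have already been hit. So each edge hits an earlier endpoint with conditional probability at most $2t/K$, and the excess counts these events.

By a union bound, (E1) fails at size $t$ with probability at most
$$\Big(\frac{3rK}t\Big)^t2^{Dt}\Big(\frac{2t}K\Big)^{Dt/4}=\Big[96r\Big(\frac{32t}K\Big)^{D/4-1}\Big]^t\le10^{-t}.$$
Likewise, (E2) fails at size $t$ with probability at most
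$$\Big(\frac{3DK}t\Big)^t2^{rt}\Big(\frac{2t}K\Big)^{2t}=\Big[\frac{12D2^rt}K\Big]^t\le10^{-t}.$$
The total failure probability is at most $2/9$. Fix a graph satisfying both properties.

We need a weighted form of these bounds. Suppose every subset $T'$ of a set $T$ has excess at most $\beta|T'|$. Given a vector $x$, order $T$ by decreasing $|x|$, and give each edge the weight $|x|$ of its endpoint in $T$. Call an edge *repeated* if its other endpoint is adjacent to an earlier vertex of $T$. The first $t$ vertices carry at most $\beta t$ repeated edges. Summation by parts gives
$$\text{total weight of repeated edges}\le\beta\|x_T\|_1.\tag{5}$$

### A.2 Proof of (b)

For any choice of signs, $\|Gx\|_1\le D\|x\|_1$. Suppose $x$ has at most $K/64$ nonzero entries. In each row, bound $|(Gx)_e|$ below by the weight of the first edge minus the weights of the repeated edges. Then (5) and (E1) give
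$$\|Gx\|_1\ge D\|x\|_1-2\cdot\tfrac D4\|x\|_1=\tfrac D2\|x\|_1.\tag{6}$$

For general $x$, normalize $\|x\|_1=K$. Call a coordinate *large* if its magnitude is at least $1/(6r)$. The other coordinates have total mass at most $K/6$. If at most $K/64$ coordinates are large, (6) gives
$$\|Gx\|_1\ge\frac D2\cdot\frac{5K}6-\frac{DK}6=\frac{DK}4.$$

Let $\mathcal Q$ be the set of the remaining normalized vectors. Choose the signs of $G$ independently and uniformly, and fix $x\in\mathcal Q$. By (E1), any $K/64$ of its large coordinates have at least $3DK/256\ge DK/100$ neighboring rows.

In each such row, $|(Gx)_e|\ge1/(6r)$ with probability at least $1/2$. To see this, condition on all signs except that of one large coordinate. These events are independent across rows. By Hoeffding's inequality, at least a quarter of them occur, except with probability $\exp(-DK/800)$. In that case
$$\|Gx\|_1\ge\frac{DK}{2400r}.$$

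By the volume bound, $\mathcal Q$ contains an $\ell_1$-net of radius $K/(4800r)$ and size at most $(1+9600r)^{rK}\le\exp(DK/1600)$. So some choice of signs satisfies the last display on the whole net. Since $G$ is $D$-Lipschitz in $\ell_1$, we get $\|Gx\|_1\ge DK/(4800r)$ throughout $\mathcal Q$. This proves (b) with $c_1=1/(4800r)$.

### A.3 Proof of (c)

This part holds for every choice of signs. Work in the graph restricted to $\mathcal V_1$. Let $\zeta=\|(G^\top z)_{\mathcal V_1}\|_1$. Let $\mathrm{top}(t)$ be the sum of the $t$ largest values $|z_e|$, or $\|z\|_1$ if $t>DK$.

Suppose $qt\le\delta_0K$. Let $T$ index the $t$ largest entries, and let $T^+\supseteq T$ consist of all rows sharing a neighbor with a row of $T$. Then $|T^+|\le qt$, so (E2) and (5) apply to both sets with $\beta=2$. Order $T^+$ by decreasing $|z|$, with $T$ first.

At each neighbor of $T$, the first edge comes from $T$, and all other edges are repeated edges of $T^+$. The first edges have total weight at least $(r-1-2)\,\mathrm{top}(t)$. The repeated edges have total weight at most $2\,\mathrm{top}(qt)$. Hence $\zeta\ge(r-3)\,\mathrm{top}(t)-2\,\mathrm{top}(qt)$, that is,
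$$\mathrm{top}(t)\le\frac\zeta{r-3}+\rho\,\mathrm{top}(qt).$$

Let $j_0\ge0$ be the largest integer with $q^{j_0}\le\delta_0K$. Iterating, and using $(r-3)(1-\rho)=r-5\ge1$, gives
$$\mathrm{top}(q^j)\le\zeta+\rho^{j_0-j}\|z\|_1$$
for $0\le j\le j_0$. For $j>j_0$ the same inequality is trivial.

The entries whose rank lies in $[q^j,q^{j+1})$ each have magnitude at most $\mathrm{top}(q^j)/q^j$. Summing the $\ell_2$ norms of these groups gives
$$\|z\|_2\le\sqrt q\sum_{j\ge0}q^{-j/2}\big(\zeta+\rho^{j_0-j}\|z\|_1\big)\le2\sqrt q\,\big(\zeta+\rho^{j_0}\|z\|_1\big).$$
The last step uses $\sqrt q\ge2$ and $\rho\sqrt q\ge\rho r\ge2$. Finally,
$$\rho^{j_0}\le q^{-j_0(1-\eta)/2}\le(\delta_0K/q)^{-(1-\eta)/2}.$$
This proves (c) with $C_1=2q/\sqrt{\delta_0}$. ∎

## Appendix B. Proof of Theorem 5

Let $P$, $\widehat P$ and $P_M$ be the trajectory laws of $\pi_b$ in $M^\star$, $\widehat M$ and $M$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $M$ has likelihood at least that of $M^\star$ with probability at most
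$$\Big(\sum_\tau\sqrt{P(\tau)P_M(\tau)}\Big)^n\le\exp\big(-n\|P-P_M\|_1^2/8\big).$$
Since $M^\star\in\mathcal M'$, a union bound shows that with probability at least $1-\delta$,
$$\varepsilon_{\rm MLE}:=\|P-\widehat P\|_1\le\sqrt{8\log(|\mathcal M|/\delta)/n}.\tag{7}$$
The rest of the proof is deterministic.

### B.1 Bellman Residuals

Fix a memory representation of $\pi_e$ in which every memory state is produced by some observation-action sequence. Let $\widehat V_{h,m}$ be the value function in $\widehat M$ at memory state $m$.

Because $\widehat M$ passed the filter, for $h<H$ there are functions $g_{h,m}$ with $\widehat U_h^\top g_{h,m}=\widehat V_{h,m}$ and $\|g_{h,m}\|_\infty\le HC_{\rm out}$. The function $g_{H,m}=R(o_H)$ has the same properties at step $H$. For $h<H$, define
$$\psi_{h,m}(f_h)=R(o_h)+\frac{\pi_e(a_h\mid m,o_h)}{\pi_b(a_h\mid o_h)}\,g_{h+1,u_h(m,o_h,a_h)}(f_{h+1})-g_{h,m}(f_h).$$
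Then $|\psi_{h,m}|\le B:=3HC_{\mathcal A}C_{\rm out}$. The Bellman equation in $\widehat M$ gives $\widehat U_h^\top\psi_{h,m}=0$. Let $\Delta_{h,m}=U_h^\top\psi_{h,m}$ be the residual in the true model.

Since $\pi_b$ is memoryless, $f_h$ is independent of $\tau_{h-1}$ given $s_h$, in either model. For every $\tau=\tau_{h-1}$ and every $m$, it follows that
$$P(\tau)\,\langle b(\tau),\Delta_{h,m}\rangle=\sum_{f}(P-\widehat P)(\tau,f)\,\psi_{h,m}(f).$$
Therefore
$$\mathbb E_{\pi_b}\max_m|\langle b(\tau_{h-1}),\Delta_{h,m}\rangle|\le B\varepsilon_{\rm MLE}.\tag{8}$$

Put $Q_{h,m}=U_h^\top g_{h,m}$. Since $m_h$ is a function of $\tau_{h-1}$,
$$E_h:=\mathbb E_{\pi_e}\langle b(\tau_{h-1}),\Delta_{h,m_h}\rangle=\mathbb E_{\pi_e}\big[R(o_h)+Q_{h+1,m_{h+1}}(s_{h+1})-Q_{h,m_h}(s_h)\big].$$
Summing over $h<H$ gives $\sum_hE_h=J(\pi_e)-\mathbb E_P[g_{1,m_1}]$. Also $J_{\widehat M}(\pi_e)=\mathbb E_{\widehat P}[g_{1,m_1}]$. Thus
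$$|J(\pi_e)-J_{\widehat M}(\pi_e)|\le HC_{\rm out}\varepsilon_{\rm MLE}+\sum_{h<H}|E_h|.\tag{9}$$

### B.2 Changing the Measure

For each of the three terms in $\Gamma$, we show that $|E_h|$ is at most that term times $C_{\rm bel}B\varepsilon_{\rm MLE}$, using the appropriate memory representation.

Fix $h$, and let $\mu_m=\mathbb E_{\pi_e}[\mathbf 1\{m_h=m\}\,b(\tau_{h-1})]$, so that $E_h=\sum_m\langle\mu_m,\Delta_{h,m}\rangle$. Suppose there are functions $w_m$ of the history with
$$\mathbb E_{\pi_b}[w_m\,b]=\mu_m\ \text{ for all }m,\qquad\sum_m|w_m(\tau)|\le\Lambda\ \text{ for all }\tau.\tag{10}$$
Then (8) gives $|E_h|\le\Lambda B\varepsilon_{\rm MLE}$.

**The bound $\sqrt K$.** For each vector of signs $\xi=(\xi_m)$, apply (1) to the function $\xi_{m_h}$. This gives $w^\xi$ with $|w^\xi|\le C_{\rm bel}$ and $\mathbb E_{\pi_b}[w^\xi b]=\sum_m\xi_m\mu_m$. Set $w_m=\mathbb E_\xi[\xi_mw^\xi]$, with $\xi$ uniform. The equalities in (10) then hold. The functions $\xi\mapsto\xi_m$ are orthonormal, so Bessel's inequality gives $\sum_mw_m(\tau)^2\le C_{\rm bel}^2$. By Cauchy–Schwarz, we may take $\Lambda=C_{\rm bel}\sqrt K$.

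**The bound $\sqrt S$.** The subspace $\{\langle b(\cdot),v\rangle\}$ of $L_1(\mathbb P^{\pi_b})$ has dimension at most $S$. By Assumption 3, the map $\langle b(\cdot),v\rangle\mapsto(\langle\mu_m,v\rangle)_m$ from this subspace into $\ell_1$ is well defined and has norm at most $C_{\rm bel}$.

Every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$ (Kadec and Snobar, 1971). Composing with such a projection extends the map to all of $L_1(\mathbb P^{\pi_b})$, with norm at most $C_{\rm bel}\sqrt S$. Write the extension as $F\mapsto(\mathbb E_{\pi_b}[w_mF])_m$. Its norm is the maximum of $\sum_m|w_m(\tau)|$ over histories of positive probability. Setting $w_m=0$ on the other histories, (10) holds with $\Lambda=C_{\rm bel}\sqrt S$.

**The bound $C_{\mathcal A}^L$.** Let $t=\max\{1,h-L\}$, and take $m_h$ to be the observation-action pairs of steps $t,\dots,h-1$. Define
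$$v_m(s)=\mathbb E_{\pi_b}[\mathbf 1\{m_h=m\}\,\Delta_{h,m}(s_h)\mid s_t=s].$$
Since $\pi_b$ is memoryless,
$$\mathbb P^{\pi_b}(m_h=m\mid\tau_{t-1})\,\langle b(\tau_{t-1},m),\Delta_{h,m}\rangle=\langle b(\tau_{t-1}),v_m\rangle.$$
Also $\mathbb P^{\pi_e}(m_h=m\mid\tau_{t-1})\le C_{\mathcal A}^L\,\mathbb P^{\pi_b}(m_h=m\mid\tau_{t-1})$. Applying Assumption 3 at step $t$, and then (8), gives
$$\begin{aligned}|E_h|&\le C_{\mathcal A}^L\sum_m\mathbb E_{\pi_e}|\langle b(\tau_{t-1}),v_m\rangle|\le C_{\mathcal A}^LC_{\rm bel}\sum_m\mathbb E_{\pi_b}|\langle b(\tau_{t-1}),v_m\rangle|\\&=C_{\mathcal A}^LC_{\rm bel}\,\mathbb E_{\pi_b}|\langle b(\tau_{h-1}),\Delta_{h,m_h}\rangle|\le C_{\mathcal A}^LC_{\rm bel}B\varepsilon_{\rm MLE}.\end{aligned}$$

Substitute the best of the three bounds into (9). Since $C_{\mathcal A},C_{\rm bel},\Gamma\ge1$,
$$|J(\pi_e)-J_{\widehat M}(\pi_e)|\le3H^2C_{\mathcal A}C_{\rm out}C_{\rm bel}\,\Gamma\,\varepsilon_{\rm MLE}.$$
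The theorem follows from (7) and $3\sqrt8<9$. ∎
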